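# Approximation Schemes for Class-Constrained Multiple Knapsack with Any Number of Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

Items with sizes, profits and colors are to be packed in bins. Each bin has a capacity and a number of compartments, and color $k$ occupies $c_k$ compartments in every bin in which it appears. Maximizing the packed profit is the problem of *vector packing with a sharable dimension* (VPSD), introduced by Shachnai and Tamir. The case $c_k\equiv1$ is the *class-constrained multiple knapsack* problem (CCMK). For general items and bins, approximation schemes for these problems have required a fixed number of colors.

We remove this requirement. We give a deterministic $(1-\varepsilon)$-approximation for VPSD that runs in time $|I|^{f(\varepsilon)w}$, where $w$ is the number of distinct values $c_k$. The sizes, profits, bins and number of colors are arbitrary, and no constraint is violated. In particular, CCMK has a polynomial time approximation scheme (PTAS), and so does multiple knapsack with setup weights. Under the Gap Exponential Time Hypothesis, the linear dependence of the exponent on $w$ is optimal, and CCMK has no efficient PTAS. The main step shows that the grouping of items into monochromatic blocks can be guessed, almost optimally, without looking at the bins.

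## 1 Introduction

### 1.1 Problem Statement

An instance $I$ of VPSD has $n$ items in $M$ colors, and $N$ bins. Item $i$ has an integer size $s_i\ge0$ and a profit $p_i>0$. Color $k$ has a *compartment requirement* $c_k\ge 0$. Bin $j$ has capacity $V_j$ and $C_j$ compartments. A set of items fits in bin $j$ if its total size is at most $V_j$ and the requirements of the colors present in it sum to at most $C_j$. We seek disjoint sets, one fitting in each bin, of maximum total profit.

Items and bins are listed explicitly, and $|I|$ is the encoding length. We denote by $w$ the number of distinct values among $c_1,\dots,c_M$. Thus CCMK has $w=1$.

Our algorithm also allows each color to have an integer *setup weight* $d_k\ge0$. This weight is charged against the capacity of every bin that contains the color. The original problem [20] has $d_k\equiv0$.

### 1.2 Applications

In media-on-demand and caching systems [9, 11, 20], bins are servers, colors are files and items are requests. A stored file serves all of its requests on that server, whereas each request needs its own bandwidth. The number of colors is the size of the catalog, so it is typically large. The parameter $w$ counts only the distinct file lengths, and equals one when data is stored in equal segments. In production planning, colors are product families, and $d_k$ is the time needed to prepare a machine for family $k$.

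### 1.3 Our Results

- **An approximation scheme.** VPSD, with or without setup weights, has a deterministic $(1-\varepsilon)$-approximation with running time $|I|^{f(\varepsilon)w}$ (Theorem 4.3). This gives:
  - a PTAS for CCMK with arbitrary items, arbitrary bins and any number of colors;
  - a PTAS for multiple knapsack with setup weights;
  - a quasi-polynomial time scheme for VPSD with polynomially bounded integer requirements, if bin $j$ may use $(1+\varepsilon)C_j$ compartments.

- **Guessing the blocks.** A packing divides the packed items into monochromatic blocks. From the items alone we compute a polynomial-size list of families of blocks with the following property. Every family can be replaced by a listed one of nearly the same profit, whose blocks are matched to distinct original blocks of no smaller volume (Theorem 3.6).

- **Lower bounds.** Assume the Gap Exponential Time Hypothesis (Gap-ETH).
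  - CCMK has no scheme with running time $g(\varepsilon)|I|^{o(1/\varepsilon)}$, even if every bin has one compartment (Theorem 5.1). Hence it has no efficient PTAS (EPTAS).
  - For some fixed $\varepsilon_0>0$, VPSD has no $(1-\varepsilon_0)$-approximation with running time $g(w)|I|^{o(w)}$ (Theorem 5.2).

The function $f$ grows very quickly, and we do not claim that the dependence on $\varepsilon$ is tight.

### 1.4 Related Work

Multiple knapsack has a PTAS, due to Chekuri and Khanna [1], and an EPTAS, due to Jansen [12]. Shachnai and Tamir [19] gave a PTAS for CCMK with fixed $M$. In [20] they introduced VPSD and gave two schemes for multiple bins. One assumes fixed $M$. The other assumes fixed $w$, identical bins, and unit sizes and profits; see also [11, 15] for unit items. Theorem 4.3 covers both classes of VPSD instances.

For general items and unbounded $M$, the best earlier guarantee that we know of is essentially $1-1/e$, even for CCMK. It follows from the work of Fleischer et al. [9] on separable assignment. Doron-Arad, Kulik and Shachnai [5] gave a randomized EPTAS for CCMK with identical bins and one item per color. When $w$ is unbounded, VPSD contains two-dimensional vector multiple knapsack, which has no PTAS unless $P=NP$ [2].

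With unbounded $M$, class-constrained bin packing has no asymptotic PTAS unless $P=NP$ [6]. Makespan minimization has a PTAS with class constraints on identical machines [13], and with setup times on related machines [14]. These scheduling schemes relax the capacity, which we must respect exactly.

We use several known techniques: guessing profit profiles [1], linear grouping [8] and its fractional form [7], and the rounding of Shmoys and Tardos [21]. Section 3.1 is in the spirit of representative sets [4]. Section 3.4 adapts the quadratic potential analysis of max-weight queueing [22], in its drift-plus-penalty form [17]. We use it to find $O(\log n)$ unknown volume bounds while guessing only a constant number of bits for each.

## 2 Preliminaries

Assume that $n\ge2$, that $\varepsilon\le1/10$, and that $1/\varepsilon$ is an integer. It suffices to lose an $O(\varepsilon)$ fraction of the profit and then rescale $\varepsilon$. The notation $O(\cdot)$ hides absolute constants, and $O_\varepsilon(\cdot)$ hides functions of $\varepsilon$. To *guess* a value is to try all possibilities. A branch in which some step cannot be carried out is abandoned.

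A *block* is a nonempty set $B$ of items of one color $k$. Its *volume* is $v(B)=d_k+s(B)$ and its profit is $p(B)$. A *family* is a collection of disjoint blocks. For collections of objects with volumes, write $\mathcal A\preceq\mathcal B$ if there is an injection $\varphi:\mathcal A\to\mathcal B$ with $v(A)\le v(\varphi(A))$ for all $A$. This relation is transitive.

We record four standard tools in the form in which we need them.

**Lemma 2.1** (cf. [1]). *Given $\pi_1,\dots,\pi_D,R>0$, one can list $2^{O(D/\varepsilon)}$ vectors in $\mathbb N^D$ with the following property. For every $\nu\in\mathbb N^D$ with $\sum_a\nu_a\pi_a\le R$, some listed $\nu'\le\nu$ satisfies $\sum_a(\nu_a-\nu'_a)\pi_a\le\varepsilon R$.*

**Proof:** Let $u=\varepsilon R/D$ and $h_a=\lfloor\nu_a\pi_a/u\rfloor$. Since $\sum_ah_a\le D/\varepsilon$, there are at most $2^{D+D/\varepsilon}$ vectors $h$. Take $\nu'_a=\lceil h_au/\pi_a\rceil$. $\square$

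**Lemma 2.2** (cf. [8]). *From $\nu$ objects one can discard at most $\varepsilon\nu$ and split the rest into at most $1/\varepsilon$ groups, whose cardinalities depend only on $\nu$ and $\varepsilon$, so that the following holds. If each volume is raised to the maximum in its group, the resulting collection is $\preceq$ the original one.*

**Proof:** Sort by non-increasing volume and let $g=\lfloor\varepsilon\nu\rfloor+1$. Discard the first $g-1$ objects, and form consecutive groups of $g$ objects, the last possibly smaller. Map the object in position $j$ to the original object in position $j-g+1$. $\square$

**Lemma 2.3.** *Suppose each of several agents has an explicit list of options, each with a value and a usage vector in $\mathbb Q_{\geq 0}^D$. Each agent must choose a distribution over its options, subject to a given upper bound on the total expected usage vector. If this is feasible, one can find in polynomial time a choice of maximum expected value in which all but $D$ agents use a single option.*

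**Proof:** The linear program has one equation per agent and $D$ further constraints. In an optimal basic solution, the number of positive variables exceeds the number of agents by at most $D$. $\square$

A *container* accepts items of one specified color, and is of one of two kinds.

- A *single* container of capacity $\sigma$ holds at most one item, of size at most $\sigma$.
- A *bulk* container of capacity $\sigma$ and *grain* $g$ holds items of profit at most $g$ each and of total size at most $\sigma$.

In a fractional assignment, every item is used to an extent of at most one. A single container receives a total amount of at most one of its admissible items. A bulk container receives admissible items of total fractional size at most $\sigma$.

**Lemma 2.4** (cf. [21]). *A fractional assignment to containers can be made integral in polynomial time, losing at most the sum of the grains in profit.*

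**Proof:** Order the contents of each bulk container by non-increasing item size. Cut them into consecutive portions of total amount one, the last possibly smaller. This gives a fractional matching of items to portions and single containers. Its support contains an integral matching of at least the same profit.

The item matched to a portion other than the first is no larger than the total fractional size of the preceding portion. So each bulk container is feasible once the item matched to its first portion is removed. $\square$

## 3 Guessing the Blocks

Bins and compartments play no role in this section. Fix a nonempty family $\mathcal B$, unknown to the algorithm. Using polynomially many guesses, we construct a family $\mathcal A\preceq\mathcal B$ of almost the same profit.

Round the item profits down to powers of $1+\varepsilon$. Guess a power of two $P$ with $P/2<p(\mathcal B)\le P$. We may lose $O(\varepsilon P)$ in each step. Define the constants
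$$\Gamma=\varepsilon^{-4/\varepsilon},\qquad \eta=\varepsilon^4/\Gamma,\qquad \zeta=\varepsilon\eta .$$

The construction has six steps. (i) Bound the profit of each color by a budget. (ii) Describe the most profitable blocks of each color by one of constantly many *heads*. (iii) Divide the solution into $O_\varepsilon(\log n)$ groups, each with an unknown volume bound. (iv) Build a fractional solution that respects these unknown bounds. (v) Select the heads. (vi) Round.

### 3.1 Budgets for the Colors

**Lemma 3.1.** *With $n^{O_\varepsilon(1)}$ guesses one can compute budgets $b_k\ge0$ with $\sum_kb_k\le4P/\varepsilon^2$, such that some family $\mathcal B_1\preceq\mathcal B$ has profit at most $b_k$ in each color $k$, and*
$$p(\mathcal B)-O(\varepsilon P)\le p(\mathcal B_1)\le 2P.$$

**Proof:** Discard the blocks of profit below $\varepsilon P/n$. Let $\rho_a=(1+\varepsilon)^a\varepsilon P/n$, and put $B$ in class $a$ if $\rho_a\le p(B)<\rho_{a+1}$. There are $O_\varepsilon(\log n)$ classes. By Lemma 2.1, after discarding further blocks of total profit $O(\varepsilon P)$, we can guess the number $\nu_a$ of blocks in each class.

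Initially all items are unmarked. For each class $a$, repeat the following step $\nu_a/\varepsilon$ times, stopping early if it fails.

> Temporarily round item profits down to multiples of $\varepsilon\rho_a/n$. Among the blocks of unmarked items whose rounded profit lies in $[(1-2\varepsilon)\rho_a,(1+\varepsilon)\rho_a]$, find one of minimum volume. Call it a *reserve* of class $a$, and mark its items.

The step is carried out by the usual knapsack dynamic program, once for each color. A reserve of class $a$ has profit between $(1-2\varepsilon)\rho_a$ and $2\rho_a$. Hence the final set $U$ of marked items has $p(U)\le2P/\varepsilon$. Let $U_k$ be the part of $U$ in color $k$, and set $b_k=2p(U_k)/\varepsilon$.

Call a remaining block $B$ of $\mathcal B$ *covered* if $p(B\cap U)\ge\varepsilon p(B)$. If $B$ is uncovered and in class $a$, then $B\setminus U$ was a candidate in every step for class $a$. So this class has $\nu_a/\varepsilon$ reserves, all of volume at most $v(B)$.

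In each class, replace the uncovered blocks by equally many distinct reserves, chosen uniformly at random. Delete the items of the chosen reserves from the covered blocks. Each replacement multiplies the profit of a block by a factor between $1-3\varepsilon$ and $2$. Each item lies in at most one reserve, so it is deleted with probability at most $\varepsilon$. Some outcome therefore loses at most $4\varepsilon P$; let $\mathcal B_1$ be that outcome.

In color $k$, the covered blocks contribute at most $p(U_k)/\varepsilon$ and the reserves at most $p(U_k)$. The sum is at most $b_k$. $\square$

From now on we ignore colors with $b_k=0$.

### 3.2 Heads and Tails

Fix a color $k$ and write $b=b_k$. An item of this color is *big* if its profit exceeds $\zeta b$, and *small* otherwise. For each profit value in $(\zeta b,b]$, take the $1/\zeta$ smallest items of color $k$ with that profit, or all of them if there are fewer. These items form a set $E_k$ of cardinality $O_\varepsilon(1)$.

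Lay the small items on the real line, starting at $0$, in non-decreasing order of $s_i/p_i$. Item $i$ occupies a half-open interval of length $p_i$. Let $\psi(t)$ be the ratio $s_i/p_i$ of the item at point $t$. Length on this line measures profit, and the integral of the non-decreasing function $\psi$ measures size.

A *frame* is a pair $h=(X,J)$, where $X\subseteq E_k$ and $J$ is a set of occupied points among $\zeta b,2\zeta b,\dots,b$. Define
$$\sigma(h)=\Big\lceil\zeta b\sum_{t\in J}\psi(t)\Big\rceil,\qquad v(h)=d_k+s(X)+\sigma(h),\qquad p(h)=p(X)+\zeta b|J|.$$
We consider only frames with $p(h)\ge\eta b/2$. A frame stands for a block made of $X$ and of small items that are yet to be chosen.

A *head* is a list of frames of total profit at most $b$. A *filling* of a head assigns an amount $x_{ih}\ge0$ of each item $i$ of color $k$ to each frame $h=(X,J)$, such that:

- $\sum_hx_{ih}\le1$ for every item $i$;
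- for big $i$, we have $x_{ih}=1$ if $i\in X$, and $x_{ih}=0$ otherwise;
- the small items assigned to $h$ have total profit $\zeta b|J|$ and total size at most $\sigma(h)$.

The *leftover* of item $i$ is $1-\sum_hx_{ih}$. Let $\Theta_k$ be the set of heads that have a filling, including the empty head. This set can be computed by linear programming, and $|\Theta_k|\le H$ for an integer $H=O_\varepsilon(1)$.

**Lemma 3.2.** *For each color $k$ there are a head $\theta_k^*\in\Theta_k$, a filling of it, and a family $\mathcal T_k$ of color $k$ (the tail), with the following properties.*

1. *Each block of $\mathcal T_k$ has profit at most $\eta b_k$ and consists of items of leftover one.*
2. *The frames of $\theta_k^*$ and the blocks of $\mathcal T_k$ correspond bijectively to the blocks of color $k$ in $\mathcal B_1$. The object corresponding to $B$ has volume at most $v(B)$ and profit in $[(1-3\varepsilon)p(B),\,p(B)]$.*

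**Proof:** The family $\mathcal B_1$ uses fewer than $1/\zeta$ big items of color $k$, each of profit at most $b$. By exchanging items of equal profit, we may assume that they all lie in $E_k$. No volume increases. Let $\mathcal T_k$ consist of the blocks of profit at most $\eta b$.

For each other block $B$, let $S_B$ be the union of the intervals of its small items. All blocks of this color together use length at most $b$. Hence the parts of the sets $S_B$ that lie beyond $b$ can be moved to unused parts of $[0,b]$. The sets keep their lengths and stay disjoint from each other and from the intervals of the tail. The integrals $\int_{S_B}\psi$ do not increase.

Cut $S_B$ from left to right into $e$ pieces of length $\zeta b$ and a shorter remainder. Let $t_j$ be the right end of piece $j$, and let $\hat t_j$ be $t_j$ rounded up to a multiple of $\zeta b$. For $j<e$ we have $t_j\le\hat t_j<t_{j+1}$. Thus these points are distinct, and for $j\le e-2$,
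$$\int_{\text{piece }j}\psi\ \le\ \zeta b\,\psi(\hat t_j)\ \le\ \int_{\text{piece }j+2}\psi .$$

Replace $B$ by the frame $h=(X,J)$, where $X$ is the set of its big items and $J=\{\hat t_j:1\le j\le e-2\}$. By the left inequality, the first $e-2$ pieces fill this frame. By the right inequality and the integrality of the sizes, $v(h)\le v(B)$. The profit lost is below $3\zeta b<3\varepsilon p(B)$. In particular, $p(h)\ge\eta b/2$. $\square$

### 3.3 Defining Labels

Call the frames and tail blocks of Lemma 3.2, over all colors, the *reference objects*. Discard those of profit at most $\varepsilon P/n$. Classify the others by the power of two $\pi$ for which their profit lies in $(\pi/2,\pi]$.

Use Lemma 2.1 with $R=4P$ to guess the number of objects kept in each class. Then apply Lemma 2.2 to each class. These steps lose $O(\varepsilon P)$.

We call each resulting group a *label*, and denote the set of labels by $\Lambda$. For a label $\ell$, the algorithm knows its cardinality $m_\ell$ and its class value $\pi_\ell$. It does not know the maximum volume $\tau_\ell^*$ in the group. The following properties hold.

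- **(L1)** $|\Lambda|=O_\varepsilon(\log n)$, at most $1/\varepsilon$ labels have the same $\pi_\ell$, and $\sum_\ell m_\ell\pi_\ell\le4P$.
- **(L2)** Suppose the blocks of a family $\mathcal A$ can be labeled so that each label $\ell$ is used at most $m_\ell$ times, and only on blocks of volume at most $\tau_\ell^*$. Then $\mathcal A\preceq\mathcal B$.
- **(L3)** The remaining reference objects have total profit $P^*\ge p(\mathcal B)-O(\varepsilon P)$.

If $\Lambda$ is empty, the empty family suffices. Otherwise, call color $k$ *rich* if $b_k>\varepsilon P/|\Lambda|$. There are at most $4|\Lambda|/\varepsilon^3$ rich colors. For each of them, guess $\theta_k^*$ and reset $\Theta_k=\{\theta_k^*\}$. This takes $H^{O_\varepsilon(\log n)}=n^{O_\varepsilon(1)}$ guesses.

### 3.4 Finding the Volumes

We cannot afford to guess all the numbers $\tau_\ell^*$. Nor can we round them up, since the bins may be exactly full. Instead, each label repeatedly requests objects. We guess how valuable its requests should be, and search for a volume bound at which they reach this value. Queues make overused objects less attractive.

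**Resources.** For each color $k$ and each $\theta\in\Theta_k$, create one *resource* for every item of color $k$ and one for every frame of $\theta$. Different pairs $(k,\theta)$ have different resources. A resource $r$ inherits the profit $p_r$ of its item or frame. For vectors indexed by resources, let
$$p(x)=\sum_rp_rx_r,\qquad\langle x,y\rangle=\sum_rp_rx_ry_r .$$

**Requests.** An *$(\ell,\tau)$-request* for $(k,\theta)$ is an object of profit at most $\pi_\ell$ and volume at most $\tau$, of one of two kinds:

- a frame of $\theta$;
- a block of color $k$, which is allowed only if $\pi_\ell\le2\eta b_k$.

We identify a request with its incidence vector on the resources of $(k,\theta)$. The zero vector is also a request.

**Supplies.** A *supply* selects a head $\theta\in\Theta_k$ and a filling of it for every color $k$. Its vector $z$ equals one on the frame resources of each selected pair $(k,\theta)$, and equals the leftovers on its item resources. It is zero elsewhere.

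Regard each reference object of color $k$ as a request for $(k,\theta^*_k)$. The $m_\ell$ objects of label $\ell$ are then $(\ell,\tau)$-requests for every $\tau\ge\tau_\ell^*$. Indeed, a tail block $B$ with this label has $\pi_\ell<2p(B)\le2\eta b_k$. Let $u_\ell^*$ be the sum of their vectors. By Lemma 3.2, there is a supply $z^*$ with
$$\sum_\ell u_\ell^*\le z^*\le\mathbf 1. \tag{1}$$

**The procedure.** Let $K=2/\varepsilon$ and $T=KH/\varepsilon^3$. Maintain a *queue* $Q_r$ for each resource, initially zero. The *gain* of a request $u$ is $p(u)-\varepsilon\langle Q,u\rangle$. Perform $T$ rounds, each with two steps.

1. For each label $\ell$ in turn, choose an integer $\tau$ as in Lemma 3.3 below, and run the following *phase*. Repeat $m_\ell$ times: find an $(\ell,\tau)$-request $u$ whose gain is within $\varepsilon\pi_\ell$ of the maximum and which uses only resources with $Q_r<1/\varepsilon$. Record $u$ with label $\ell$, and add it to $Q$.
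2. Find a supply $z$ that maximizes $\langle Q,z\rangle$. Replace each $Q_r$ by $\max(Q_r-z_r,0)$.

Both steps take polynomial time. A resource with $Q_r\ge1/\varepsilon$ contributes nothing positive to a gain, so it can be omitted. Frames can be enumerated. For fixed $(k,\theta)$, finding the best block is a knapsack problem with two constraints, one on size and one on profit. It can be solved within a factor $1-\varepsilon$ in polynomial time [10], which suffices because gains are at most $\pi_\ell$. Step 2 separates over the colors and needs one linear program per head.

**Lemma 3.3.** *Let $Q^0$ be the queue vector at the start of a phase for label $\ell$. After guessing one of $1/\varepsilon+1$ values, one can find in polynomial time an integer $\tau\le\tau_\ell^*$ for which the total gain of the phase is at least*
$$p(u_\ell^*)-\varepsilon\langle Q^0,u_\ell^*\rangle-3\varepsilon m_\ell\pi_\ell .$$

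**Proof:** Let $G(\tau)\ge0$ be the total gain of a trial run of the phase, started from $Q^0$ with parameter $\tau$. Suppose that $\tau\ge\tau_\ell^*$. At any moment of the run, $Q=Q^0+y$ with $y\ge 0$ and $p(y)\le m_\ell\pi_\ell$. Since $u_\ell^*\le\mathbf 1$, we have $\langle y,u_\ell^*\rangle\le m_\ell\pi_\ell$.

The maximum gain is always at least the average gain of the $m_\ell$ reference objects of label $\ell$. Summing over the run gives
$$G(\tau)\ \ge\ G^*:=p(u_\ell^*)-\varepsilon\langle Q^0,u_\ell^*\rangle-2\varepsilon m_\ell\pi_\ell .$$
Guess $\gamma$, the value $\max(G^*,0)$ rounded down to a multiple of $\varepsilon m_\ell\pi_\ell$. Then $G(\tau)\ge\gamma$ for every $\tau\ge\tau_\ell^*$.

Run a binary search from the endpoints $\tau^-=-1$ and $\tau^+=\max_kd_k+\sum_is_i$. The integer midpoint $\tau$ replaces $\tau^+$ if $G(\tau)\ge\gamma$, and replaces $\tau^-$ otherwise. The function $G$ need not be monotone, but the search maintains both $\tau^-<\tau_\ell^*$ and $G(\tau^+)\ge\gamma$. When $\tau^+=\tau^-+1$, return $\tau^+$. $\square$

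There are $T|\Lambda|=O_\varepsilon(\log n)$ phases, so the total number of guesses is polynomial. Let $\tau_\ell\le\tau_\ell^*$ be the largest parameter chosen for label $\ell$.

**Lemma 3.4.** *Let $z^t$ be the supply of round $t$. Each resource $r$ occurs in at most $K+\sum_tz_r^t$ recorded requests. The total profit $A$ of the recorded requests is at least $T(P^*-18\varepsilon P)$.*

**Proof:** A queue grows only when it is below $1/\varepsilon$, so it never exceeds $K$. In round $t$ it decreases by at most $z^t_r$. This proves the first statement.

Let $Q^u$ be the queue vector just before request $u$ is recorded. Let $Q^t$ be the vector just before Step 2 of round $t$. Queues only grow during Step 1. So by (1) and the choice of $z^t$, the terms $\langle Q^0,u_\ell^*\rangle$ of round $t$ sum to at most $\langle Q^t,z^*\rangle\le\langle Q^t,z^t\rangle$. Summing Lemma 3.3 over all phases and using (L1), we get
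$$A-\varepsilon\sum_u\langle Q^u,u\rangle\ \ge\ T(P^*-12\varepsilon P)-\varepsilon\sum_t\langle Q^t,z^t\rangle. \tag{2}$$

Consider the potential $\langle Q,Q\rangle$. Recording $u$ raises it by $2\langle Q^u,u\rangle+p(u)$. For Step 2, note that for $q\ge0$ and $0\le z\le1$,
$$\max(q-z,0)^2\le q^2-2qz+2\min(q,z).$$
Here $\min(q,z)$ is the amount removed from the queue, and the total profit ever removed is at most $A$. The potential starts at zero and stays nonnegative, so
$$\sum_t\langle Q^t,z^t\rangle-\sum_u\langle Q^u,u\rangle\ \le\ \tfrac32A\ \le\ 6TP .$$
Substituting this in (2) proves the second statement. $\square$

### 3.5 Selecting the Heads

Let $T_{k\theta}$ be the number of rounds whose supply selects $\theta$ for color $k$. Define the *plan* of $(k,\theta)$ as follows. Each request recorded for $(k,\theta)$ keeps its label and gets weight $1/(T_{k\theta}+K)$. The frames are filled by $\bar x$, the sum of the $T_{k\theta}$ selected fillings divided by $T_{k\theta}+K$.

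By Lemma 3.4, every plan satisfies:

- **(P1)** For each item $i$, the weight of the blocks containing $i$, plus $\sum_h\bar x_{ih}$, is at most one.
- **(P2)** The requests for each frame have total weight at most one.

The assignment $\bar x$ puts profit $\bar p(h)=p(h)\,T_{k\theta}/(T_{k\theta}+K)$ in frame $h$. The *value* of a plan is the weighted sum over its requests, where a block $B$ counts $p(B)$ and a frame $h$ counts $\bar p(h)$. Its *usage* of a label is the total weight of its requests with that label.

**Lemma 3.5.** *One can choose for each color either one plan, or a convex combination of its plans with the frames removed, so that the total usage of each label $\ell$ is at most $m_\ell$ and the total value is at least $P^*-O(\varepsilon P)$.*

**Proof:** Let color $k$ choose the plan of $(k,\theta)$ with probability $(T_{k\theta}+K)/(T+K|\Theta_k|)$. Every recorded request then has expected weight between $1/(T+KH)$ and $1/T$. So the expected usage of $\ell$ is at most $m_\ell$.

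A frame $h$ of $(k,\theta)$ is requested at most $T_{k\theta}+K$ times. Counting $\bar p(h)$ in place of $p(h)$ therefore reduces $A$ by at most $Kp(h)$. Over all frames, the reduction is at most $KH\sum_kb_k\le4\varepsilon TP$. The expected value is thus at least
$$\frac{A-4\varepsilon TP}{T+KH}\ \ge\ \frac{P^*-22\varepsilon P}{1+\varepsilon^3}.$$

By Lemma 2.3, we can achieve the same with all but $|\Lambda|$ colors using a single plan. The exceptional colors are not rich, since a rich color has only one plan. Remove their frames. By (P2), this loses at most $b_k\le\varepsilon P/|\Lambda|$ for each exceptional color. $\square$

Properties (P1) and (P2) continue to hold for the chosen solution.

### 3.6 Rounding

A *slot* of color $k$ consists of some single containers and one bulk container, all of color $k$. Its volume is $d_k$ plus the sum of their capacities. We turn the solution of Lemma 3.5 into a fractional assignment to labeled slots.

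**Slots for blocks.** Fix a color $k$ and a label $\ell$ with $\pi_\ell\le2\eta b_k$. Let $W_{k\ell}$ be the total weight of the blocks with this color and label. Call an item of such a block a *core* item if its profit exceeds $\varepsilon\pi_\ell$. A block has fewer than $1/\varepsilon$ core items, and core profits take at most $1/\varepsilon^2$ values.

For each such value $q$, list the occurrences of core items of profit $q$ by non-decreasing size, each with the weight of its block. Cut the list into $1/\varepsilon$ consecutive groups of equal weight. Let $\sigma_{qg}$ be the smallest size in group $g$.

An occurrence may be divided among several groups. We split each block into copies, one for each choice of groups for its core items, with weights given by the products of the corresponding proportions. The *type* of a copy is the multiset of pairs $(q,g)$ of its core items. There are at most $(\varepsilon^{-3}+1)^{1/\varepsilon}\le\Gamma$ types.

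For a type of total weight $W>0$, open $\lceil W\rceil$ slots with label $\ell$. Each has a single container of capacity $\sigma_{qg}$ for every pair $(q,g)$ of the type. Its bulk container has grain $\varepsilon\pi_\ell$, and its capacity is chosen so that the slot has volume $\tau_\ell$. Fill these slots as follows.

- Spread the non-core items of each copy, with the weight of that copy, evenly over the bulk containers of its type. They fit, because the copy has volume at most $\tau_\ell$ and its core items have sizes at least the corresponding $\sigma_{qg}$.
- For $g<1/\varepsilon$, spread group $(q,g)$ evenly over the single containers opened for $(q,g+1)$. Its sizes are at most $\sigma_{q,g+1}$. Its weight equals that of group $(q,g+1)$, which is at most the number of these containers.
- Discard the last group for each $q$. This loses at most $\varepsilon\pi_\ell W_{k\ell}$.

Each slot receives profit at most $\pi_\ell$. Indeed, if the core profits of its type sum to $q_0$, then its single containers receive at most $q_0$ and its bulk container at most $\pi_\ell-q_0$.

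Now delete one slot of each type, together with its contents. At most $W_{k\ell}$ slots remain, and we lose at most $\Gamma\pi_\ell$. By (L1), the values $\pi_\ell\le2\eta b_k$ sum to at most $4\eta b_k/\varepsilon$. So the loss over all colors and labels is at most
$$\varepsilon\sum_\ell m_\ell\pi_\ell+\frac{4\Gamma\eta}{\varepsilon}\sum_kb_k\ \le\ 20\varepsilon P .$$

**Slots for frames.** Turn each frame $h=(X,J)$ of a chosen plan into a slot of volume $v(h)$. It has a single container of capacity $s_i$ for each $i\in X$, and a bulk container of capacity $\sigma(h)$ and grain $\zeta b_k$. Fill it according to $\bar x$.

Let $m'_\ell$ be $m_\ell$ minus the number of slots for blocks with label $\ell$. This integer is at least the total weight of the frame requests with label $\ell$. By (P2), these weights form a fractional bipartite matching of frames to labels, in which label $\ell$ has capacity $m'_\ell$.

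Take an integral matching in its support with at least the same total $\bar p$. Label the matched frames accordingly, and delete the others. A frame with label $\ell$ has volume at most $\tau_\ell$ and grain $\zeta b_k\le2\varepsilon p(h)\le2\varepsilon\pi_\ell$.

**Assigning the items.** By (P1), we now have a fractional assignment of profit at least $P^*-O(\varepsilon P)$. There are at most $m_\ell$ slots with label $\ell$, each of volume at most $\tau_\ell^*$ and grain at most $2\varepsilon\pi_\ell$. Lemma 2.4 makes the assignment integral at a loss of at most $8\varepsilon P$.

The nonempty slots define a family $\mathcal A$. By (L2), $\mathcal A\preceq\mathcal B$. By (L3), $p(\mathcal A)\ge p(\mathcal B)-O(\varepsilon P)$. Collecting the outputs of all branches, together with the empty family, proves the following.

**Theorem 3.6.** *Given $\varepsilon>0$ and colored items with setup weights, one can compute in time $|I|^{O_\varepsilon(1)}$ a list of families with the following property. For every family $\mathcal B$, some listed family $\mathcal A$ satisfies $\mathcal A\preceq\mathcal B$ and $p(\mathcal A)\ge(1-\varepsilon)p(\mathcal B)$.*

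## 4 Packing the Blocks

We now treat a block $B$ of color $k$ as an ordinary two-dimensional item $(v(B),c_k)$. Any packing of these items is feasible for VPSD, since merging blocks of one color within a bin only saves space.

Suppose we are given a family $\mathcal A$ whose blocks can all be packed in this sense, and let $P=p(\mathcal A)$. Discard the blocks of profit at most $\varepsilon P/n$, and round the other profits down to powers of $1+\varepsilon$. Apply Lemma 2.2 to each set of blocks with equal requirement and equal profit, and raise the volumes to their group maxima.

We lose at most $3\varepsilon P$. We are left with $D=O_\varepsilon(w\log n)$ *types* of identical blocks, all of which can still be packed. Fix such a packing, the *reference packing*. Call a bin *rich* if it holds profit more than $\varepsilon P/D$ in this packing, and *poor* otherwise. There are at most $D/\varepsilon$ rich bins.

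### 4.1 Packing the Rich Bins

Let $\delta=\varepsilon^2P/D$. A *bundle* of a type with profit $q$ consists of $\max(1,\lfloor\delta/q\rfloor)$ blocks of that type. Every bundle has profit more than $\delta/2$. A bundle with more than one block has profit at most $\delta$.

**Lemma 4.1.** *All but $3\varepsilon P$ of the profit in the rich bins can be arranged in a collection $Y$ of at most $2D/\varepsilon^2$ bundles, which can be packed in the rich bins without splitting a bundle.*

**Proof:** For each type, discard less than one bundle, so that its remaining blocks in rich bins form whole bundles. This loses at most $D\delta\le\varepsilon P$. Leave the one-block bundles where they are.

Assign each other bundle fractionally to the rich bins, in proportion to the numbers of blocks of its type that they hold. This satisfies the at most $2D/\varepsilon$ residual capacity and compartment constraints. By Lemma 2.3, with bundles as agents and bins as options, we may assume that at most $2D/\varepsilon$ bundles are split. Discarding them loses at most $2\varepsilon P$. Finally, $|Y|\le P/(\delta/2)$. $\square$

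Guess the number of bundles of each type in $Y$; there are $2^{O_\varepsilon(D)}$ possibilities. Given a set $F$ of forbidden bins, we can find a packing of $Y$ that avoids $F$, if one exists, in time $3^{|Y|}|I|^{O(1)}$. To do so, scan the bins and maintain the subsets of $Y$ that can be packed so far.

Such a packing may occupy poor bins that are needed later. To limit the damage, start with $F=\emptyset$ and repeat the following $1/\varepsilon$ times. Compute a packing of $Y$ that avoids $F$. Guess which of its at most $|Y|$ bins are poor, and add them to $F$.

Since $F$ contains only poor bins, a packing is found each time. The sets of poor bins used by these packings are disjoint. So for one of them, the poor bins it uses hold profit at most $\varepsilon P$ in the reference packing. Guess this packing and fix it. The number of guesses is again $2^{O_\varepsilon(D)}$.

### 4.2 Packing the Remaining Blocks

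Describe the contents of a bin by its number of blocks of each type. Apply Lemma 2.1 to the type profits, once for each power of two $R$ between $\varepsilon P/(2n)$ and $2P$. The *options* of an unused bin are the zero vector and all listed vectors that fit in this bin and have profit at most $\varepsilon P/D$.

Consider an unused poor bin whose reference contents have profit in $(R/2,R]$. It has an option that is contained in those contents and retains a $1-2\varepsilon$ fraction of their profit. Together, these options need only blocks outside $Y$. They recover all but $3\varepsilon P$ of the profit of the poor bins.

Apply Lemma 2.3, with the unused bins as agents and the numbers of blocks outside $Y$ as usage bounds. At most $D$ bins use more than one option. Leaving them empty loses at most $\varepsilon P$. Since $2^{O_\varepsilon(D)}=n^{O_\varepsilon(w)}$, we have shown the following.

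**Lemma 4.2.** *If all blocks of a given family $\mathcal A$ can be packed, then a packing of profit $(1-O(\varepsilon))p(\mathcal A)$ can be found in time $|I|^{O_\varepsilon(w)}$.*

### 4.3 The Approximation Scheme

**Theorem 4.3.** *There is a deterministic $(1-\varepsilon)$-approximation algorithm for VPSD, with or without setup weights, whose running time is $|I|^{O_\varepsilon(w)}$.*

**Proof:** Partition the items into $w$ categories according to the requirements of their colors. Apply Theorem 3.6 to each category. For each of the $|I|^{O_\varepsilon(w)}$ ways to pick one listed family per category, run the algorithm of Lemma 4.2 on the union. Return the best packing found.

In an optimal packing, the items of each color in each bin form a block. Let $\mathcal B^a$ be the family of these blocks in category $a$. Some choice picks families $\mathcal A^a\preceq\mathcal B^a$ with $p(\mathcal A^a)\ge(1-\varepsilon)p(\mathcal B^a)$ for all $a$.

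Put each chosen block in the place of its image under the injection. It has the same requirement and no larger volume, so the whole union can be packed. For this choice, Lemma 4.2 yields profit $(1-O(\varepsilon))\,OPT(I)$. $\square$

**Corollary 4.4.**

1. *CCMK has a PTAS, for arbitrary items, arbitrary bins and any number of colors.*
2. *Multiple knapsack with setup weights has a PTAS.*
3. *Suppose the positive requirements of a VPSD instance lie in $[c_{\min},c_{\max}]$. In time $|I|^{O_\varepsilon(1+\log(c_{\max}/c_{\min}))}$ one can find a packing of profit at least $(1-\varepsilon)OPT(I)$ that respects all capacities and uses at most $(1+\varepsilon)C_j$ compartments in each bin $j$.*

**Proof:** The first two statements are the cases $c_k\equiv1$ and $c_k\equiv0$. For the third, round the positive requirements down to powers of $1+\varepsilon$ and apply Theorem 4.3. $\square$

## 5 Lower Bounds

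Gap-ETH [3, 16] asserts that exponential time is needed to distinguish satisfiable 3-CNF formulas with linearly many clauses from those in which every assignment violates some fixed fraction of the clauses. Through the linear-size reductions of [18], it implies the following.

> There are constants $\alpha,\beta>0$ and $\Delta\ge1$ such that no algorithm with running time $O(2^{\beta\nu})$ solves this problem. Given a graph with $\nu$ vertices and maximum degree at most $\Delta$, and an integer $\kappa\le\nu$, distinguish between the *yes case*, in which there is an independent set of size $\kappa$, and the *no case*, in which all independent sets have size at most $\kappa-\alpha\nu$.

Let $E\le\Delta\nu/2$ be the number of edges, and let $e(S)$ be the number of edges inside a vertex set $S$. Every $S$ contains an independent set of size at least $|S|-e(S)$. So in the no case,
$$\kappa-|S|+e(S)\ge\alpha\nu\qquad\text{for all }S. \tag{3}$$
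In this section, constants hidden by $O(\cdot)$ may depend on $\Delta$.

Both reductions have the same outline, and neither uses setup weights. Each vertex is a color. For each edge, there are some *small* bins, and each endpoint receives items of total profit one. Each vertex also has a padding item, too large for the small bins, that brings its total profit to $\Delta+1$.

There are $\kappa$ *large* bins. Each has capacity equal to the total size of all items, and compartments for one color only. Given a packing, let $S$ be the set of vertices whose colors appear in large bins, so $|S|\le\kappa$. We may assume that all items of these colors are in large bins.

### 5.1 Dependence on the Accuracy

**Theorem 5.1.** *Under Gap-ETH, CCMK has no approximation scheme with running time $g(\varepsilon)|I|^{o(1/\varepsilon)}$, for any function $g$, even if $C_j=1$ for all $j$.*

**Proof:** Fix a rational $\gamma\in(0,1/2]$ and number the edges $t=1,\dots,E$. Let $m_1=1$ and $m_{t+1}=\lceil m_t/(1-\gamma)\rceil$. For edge $t$, create:

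- $m_t$ small bins of capacity $2E-t$;
- for each endpoint, $m_t$ items of its color, of size $2E-t$ and profit $1/m_t$;
- $m_t$ *fillers* of size $2E-t$ and profit $(1-\gamma)/m_t$, each of its own color.

Set $c_k=C_j=1$ throughout. Since $m_t\le t(1-\gamma)^{-t}$, the instance has length $2^{O(\gamma\nu)}\nu^{O(1)}$.

In the yes case, put an independent set of size $\kappa$ in the large bins. Fill the small bins of each edge with the items of an endpoint outside this set. The profit is $Y=\kappa(\Delta+1)+E\le(2\Delta+1)\nu$.

Now consider any packing. Fillers have profit at most one, so the large bins yield at most $\kappa(\Delta+1)-\Delta(\kappa-|S|)$. A small bin of edge $t$ holds at most one item, and this item belongs to an edge $t'\ge t$. Its profit is at most $1/m_t$. If both endpoints of edge $t$ lie in $S$, its profit is at most $(1-\gamma)/m_t$. By (3), the total profit in the no case is at most $Y-\gamma\alpha\nu$.

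Thus a scheme run with $\varepsilon=\alpha\gamma/(4\Delta+2)$ distinguishes the two cases. For a sufficiently small constant $\gamma$, the assumed running time is $O(2^{\beta\nu})$, a contradiction. $\square$

### 5.2 Dependence on the Number of Requirements

**Theorem 5.2.** *Under Gap-ETH, there is an $\varepsilon_0>0$ such that VPSD has no $(1-\varepsilon_0)$-approximation algorithm with running time $g(w)|I|^{o(w)}$, for any function $g$.*

**Proof:** Fix an integer $\lambda$. Split the vertices into groups $1,\dots,\lambda$ of at most $\lceil\nu/\lambda\rceil$ vertices each. Greedily assign to each edge one of $L=2\Delta\lceil\nu/\lambda\rceil$ *levels*, so that no group is touched by two edges of the same level.

Let $Z=2^{\lambda+2}$, $y_t=3^{L-t}$ and $m_t=20^t$. We use three kinds of items at level $t$.

| Item | Size | Requirement | Profit |
|---|---|---|---|
| Item of a vertex in group $a$ | $(5Z-2^a)y_t$ | $4Z+2^a$ | $1/m_t$ |
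| *Key* of group $a$ | $(4Z-2^a)y_t$ | $5Z+2^a$ | $1/m_t$ |
| *Filler* | $4Zy_t$ | $9Z$ | $3/(2m_t)$ |

Every key and every filler has its own color. For an edge of level $t$ whose endpoints lie in groups $a$ and $b$, possibly equal, create:

- $m_t$ items for each endpoint;
- $m_t$ keys of group $a$, $m_t$ keys of group $b$, and $m_t$ fillers;
- $m_t$ small bins with capacity $(9Z-2^a-2^b)y_t$ and $9Z+2^a+2^b$ compartments.

The large bins have $5Z$ compartments, so each accepts one vertex color and nothing else. We have $w\le2\lambda+1$. For fixed $\lambda$, the instance has length $2^{O(\nu/\lambda)}\nu^{O(1)}$.

Consider a small bin of the edge above. Items of earlier levels are too large for it. A filler leaves too few compartments for any other color. Keys and vertex items of later levels have profit per unit size at most $(3/20)/(3.75Zy_tm_t)$, so together they contribute less than $1/(2m_t)$. Hence the bin yields more than $3/(2m_t)$ only if it holds at least two non-filler items of level $t$.

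Two vertex items of level $t$ exceed the capacity, and two keys exceed the compartments. A vertex item of group $a'$ and a key of group $b'$ satisfy both constraints exactly when $2^{a'}+2^{b'}=2^a+2^b$, that is, when $\{a',b'\}=\{a,b\}$. Such a pair fills the bin and yields $2/m_t$. By the choice of levels, its vertex item belongs to an endpoint of this edge.

It follows that the yes case has a packing of profit $Y=\kappa(\Delta+1)+2E\le(2\Delta+1)\nu$. It also follows that every packing has profit at most $|S|(\Delta+1)+2E-e(S)/2$. By (3), this is at most $Y-\alpha\nu/2$ in the no case.

Take $\varepsilon_0=\alpha/(8\Delta+4)$, which does not depend on $\lambda$. For a sufficiently large constant $\lambda$, the assumed algorithm distinguishes the two cases in time $O(2^{\beta\nu})$, a contradiction. $\square$
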